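# Tight Rates for Shuffle Once in Finite-Sum Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the high-accuracy complexity of constant step-size gradient descent ascent and the proximal point method under *Shuffle Once*, for smooth strongly convex-strongly concave finite sums. With $n$ components and condition number $\kappa$, Das, Schölkopf and Muehlebach proved a squared error of order $\kappa^2/(nK^2)$ once the number of epochs $K$ exceeds $\kappa^2$. Under the same assumptions, in dimension $d$, we lower the epoch requirement to $\kappa+\kappa^2\sqrt{\min\{1,d/n\}}$ and the factor in the error to $\kappa+\kappa^2\min\{1,d/n\}$. We prove matching lower bounds for both quantities. For *Random Reshuffling*, the same analysis replaces both by $\kappa+\kappa^2/n$ in every dimension. The two sampling schemes are therefore separated by a polynomial factor, even in constant dimension.

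## 1 Introduction

Adversarial training, robust estimation and multi-agent learning all lead to problems of the form

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}F(x,y),\qquad F=\frac1n\sum_{i=1}^n f_i. \tag{1}$$

In practice, the components are processed in passes, called epochs, that visit each component once. There are two standard ways to choose the order.

**Random Reshuffling (RR):** Every epoch uses an independent uniform permutation.

**Shuffle Once (SO):** One uniform permutation serves for the whole run.

Das, Schölkopf and Muehlebach [1] analyzed both schemes for Gradient Descent Ascent (GDA) and the Proximal Point Method (PPM). They assume that the $f_i$ are $l$-smooth and that $F$ is $\mu$-strongly convex-strongly concave (SC-SC). Write $\kappa=l/\mu$, let $D$ be the initial distance to the solution, and let $\sigma_*^2$ be the gradient variance at the solution. Apart from an additive $2/(nK^2)$, their main theorem bounds the mean squared error after $K$ epochs by

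$$\tilde O\Big(e^{-cK/T}D^2+\frac{N\sigma_*^2}{\mu^2nK^2}\Big)\qquad\text{with }T=N=\kappa^2. \tag{2}$$

We call $T$ the *epoch requirement* and $N$ the *noise factor*. A recent survey [2] still lists this rate as the best known for GDA and PPM with reshuffling in this setting, and records it as tight in $n$ and $K$. We ask how $T$ and $N$ really depend on $\kappa$, and whether reusing a permutation has a cost.

### 1.1 Contributions

Let $d=d_x+d_y$ and $\rho_0=\min\{1,d/n\}$. The table omits logarithmic factors, and every row covers both GDA and PPM.

| Result | Epoch requirement $T$ | Noise factor $N$ |
|---|---|---|
| RR and SO, upper bound [1] | $\kappa^2$ | $\kappa^2$ |
| SO, upper bound (Theorem 1) | $\kappa+\kappa^2\sqrt{\rho_0}$ | $\kappa+\kappa^2\rho_0$ |
| SO, lower bound (Theorem 2) | $\kappa+\kappa^2\sqrt{\rho_0}$ | $\kappa+\kappa^2\rho_0$ |
| RR, upper bound (Theorem 1) | $\kappa+\kappa^2/n$ | $\kappa+\kappa^2/n$ |

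**Faster rates under the same assumptions:** Theorem 1 concerns the last iterate of the algorithms of [1]. It needs no component monotonicity, bounded gradients or Lipschitz Hessians. For large $n$, both $T$ and $N$ drop from $\kappa^2$ to $\kappa$.

**Matching lower bounds for SO:** Theorem 2 shows that the dependence on $n$, $d$, $\kappa$ and $K$ is optimal for constant step-sizes chosen from the problem parameters. In particular, the dimension must appear, and (2) is optimal for SO when $d\ge n$.

**A separation between RR and SO:** When $\kappa\ge n$, the epoch requirement of SO exceeds that of RR by a factor of at least $\sqrt{n\min\{d,n\}}$, up to logarithms.

## 2 Notation and Preliminaries

We write $|\cdot|$ for the Euclidean and operator norms, $\|Y\|=(\mathbb E|Y|^2)^{1/2}$ for a random vector $Y$, and $\mathbb S_n$ for the permutations of $[n]$. Throughout, $n\ge2$. The letters $c,c',C,C'$ denote positive numerical constants that may change between occurrences. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

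For $z=(x,y)$, the *gradient operator* of $f_i$ is $\omega_i(z)=(\nabla_xf_i(z),-\nabla_yf_i(z))$. We set $\nu=\frac1n\sum_i\omega_i$.

**Assumption 1 (Component Smoothness).** Every $\omega_i:\mathbb R^d\to\mathbb R^d$ is $l$-Lipschitz.

## 3 Analysis for Strongly Convex-Strongly Concave Objectives

Given permutations $\tau_1,\dots,\tau_K$ and a step-size $0<\alpha<1/l$, both methods iterate

$$z_i^k=z_{i-1}^k-\alpha\,\omega_{\tau_k(i)}(\bar z_i^k)\quad(i\in[n]),\qquad z_0^{k+1}=z_n^k. \tag{3}$$

The *evaluation point* $\bar z_i^k$ is $z_{i-1}^k$ for GDA and $z_i^k$ for PPM. We use a bar in the same way for other sequences. The implicit PPM equation has a unique solution because $\alpha l<1$.

### 3.1 Setting

Our upper bounds hold for arbitrary operators satisfying Assumption 1 and the following condition, which is implied by $F$ being $\mu$-SC-SC.

**Assumption 2 (Strong Monotonicity).** For all $z,z'$, we have $\langle\nu(z)-\nu(z'),z-z'\rangle\ge\mu|z-z'|^2$.

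The operator $\nu$ then has a unique root $z^*$, and we set $\sigma_*^2=\frac1n\sum_i|\omega_i(z^*)|^2$.

### 3.2 Analysis of RR/SO

**Theorem 1 (Convergence of GDA-RR/SO and PPM-RR/SO).** *There are numerical constants $c_0,C>0$ with the following property. Let Assumptions 1 and 2 hold, let $K\ge1$, and put $D=|z_0^1-z^*|$. Fix any $\Lambda\ge\log(2n\kappa)$, let $\rho=\min\{1,d\Lambda^3/n\}$, and set*

$$(T,N)=\begin{cases}(\kappa+\kappa^2\sqrt\rho,\ \ \kappa+\kappa^2\rho)&\text{for SO},\\ (\kappa+\kappa^2/n,\ \ \kappa+\kappa^2/n)&\text{for RR}.\end{cases}$$

*With $\alpha=\frac1{\mu n}\min\{c_0/T,\ 4\Lambda/K\}$, both GDA and PPM satisfy*

$$\mathbb E|z_0^{K+1}-z^*|^2\le C\big(e^{-c_0K/(4T)}+e^{-\Lambda}\big)D^2+\frac{C\,N\sigma_*^2\Lambda^2}{\mu^2nK^2}.$$

*Proof outline.* The complete proof is in Appendix B. We compare the iterates with a reference run that uses the same permutations and the operators $\nu+\omega_i(z^*)$. These operators are strongly monotone, and the reference run has mean squared error $O(\kappa n\alpha^2\sigma_*^2)$.

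The distance between the two runs contracts, up to a term that measures the correlation between an iterate and the next component. For RR, we bound this term by exchanging two positions of the permutation, as in [4]. For SO, the start of an epoch already depends on the whole permutation. We therefore bound the term uniformly over a net, and telescope over dyadic intervals to exploit the small movement within an epoch. ∎

**Comparison with the earlier rate:** The choice $\Lambda=\log(2n\kappa K^2(1+D^2))$ gives $e^{-\Lambda}D^2\le1/(nK^2)$. Any upper bound on $D$, such as $|\nu(z_0^1)|/\mu$, can be used here. Since $T,N\le2\kappa^2$, Theorem 1 always recovers (2) up to constants and logarithms. For SO, it gives $N\le2\kappa$ when $n\ge\kappa d\Lambda^3$, and $T\le2\kappa$ when $n\ge\kappa^2d\Lambda^3$.

It is argued in [1] that $T=\kappa^2$ cannot be improved with constant step-sizes. That argument rests on the full-batch case $n=1$, so it does not exclude a gain that grows with $n$.

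**Comparison with uniform sampling:** With replacement, the mean squared error $a_t$ of GDA obeys $a_{t+1}\le(1-2\alpha\mu+2\alpha^2l^2)a_t+2\alpha^2\sigma_*^2$. This gives the usual rate $\tilde O(\sigma_*^2/(\mu^2nK))$. Since $N\le T$, Theorem 1 improves on that rate as soon as $K$ exceeds $T$ by logarithmic factors.

### 3.3 Lower Bounds for SO

Fix either GDA-SO or PPM-SO, together with parameters $n,d,l,\mu,\sigma,D$. Let $\mathcal E_\alpha(K)$ be the supremum of $\mathbb E|z_0^{K+1}-z^*|^2$ over all problems (1) and initial points such that:

- the total dimension is $d$ and the components are $l$-smooth;
- $F$ is $\mu$-SC-SC;
- $\sigma_*\le\sigma$ and $|z_0^1-z^*|\le D$.

Define $\mathcal E(K)=\inf_{0<\alpha<1/l}\mathcal E_\alpha(K)$. Thus the step-size may depend on $K$ and on all the parameters, and the hard instance may depend on the step-size.

**Theorem 2 (Lower Bounds for GDA-SO and PPM-SO).** *There are numerical constants $c,c',C>0$ with the following property. Let $n,d,\kappa\ge C$ and $K\ge1$, and put*

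$$L=\log(n\kappa K),\qquad T_0=\kappa+\kappa^2\sqrt{\rho_0},\qquad N_0=\kappa+\kappa^2\rho_0.$$

*(i) If $K\le cT_0/L$, then*
$$\mathcal E(K)\ge c'\min\Big\{D^2,\frac{\sigma^2}{\mu^2n}\Big\}.$$
*If in addition $K\ge2$ and $\kappa\sqrt{\rho_0}\ge CL$, then $\mathcal E(K)\ge c'D^2$, even for $\sigma=0$.*

*(ii) If $K>cT_0/L$, then*
$$\mathcal E(K)\ge c'\min\Big\{D^2,\frac{N_0\,\sigma^2}{L^2\mu^2nK^2}\Big\}.$$

*Proof outline.* The complete proof is in Appendix C. During the first epoch, the iterate records about $\min\{d,n\}$ bits of information on the permutation. These bits are then stored as one of many well separated directions, from which a Lipschitz component can read any bit at full strength. Using the bits, the components achieve a correlation of order $\sqrt{\rho_0}$ with a signal that repeats every epoch.

When the signal comes from a rotation of the iterate, it causes divergence unless $\alpha$ is small, which yields $T_0$. When it comes from the gradient noise, it causes a bias, which yields $N_0$. ∎

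**Comparison with the upper bound:** Let $0<\epsilon<c'\min\{D^2,\sigma^2/(\mu^2n)\}$. Apply Theorem 1 with $\Lambda=\log(Cn\kappa D^2/\epsilon)$ and combine it with Theorem 2. The least $K$ with $\mathcal E(K)\le\epsilon$ is then

$$\tilde\Theta\left(\kappa+\kappa^2\sqrt{\rho_0}+\sqrt{\frac{(\kappa+\kappa^2\rho_0)\,\sigma^2}{\mu^2n\,\epsilon}}\right).$$

## 4 Conclusion

We sharpened both occurrences of $\kappa^2$ in the main theorem of [1], and showed that the resulting bounds for SO are optimal up to logarithms. The cost of reusing a permutation is governed by $d/n$, which limits how much of the permutation the iterate can exploit. Our lower bounds do not cover randomized, time-varying or instance-tuned step-sizes, and we do not claim that the RR bound is optimal.

## References

[1] A. Das, B. Schölkopf, M. Muehlebach. Sampling without replacement leads to faster rates in finite-sum minimax optimization. NeurIPS, 2022.

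[2] K. Emmanouilidis. Random reshuffling: general analysis and improved rates. arXiv:2612.42798.

[3] K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: simple analysis with vast improvements. NeurIPS, 2020.

[4] D. Nagaraj, P. Jain, P. Netrapalli. SGD without replacement: sharper rates for general smooth convex functions. ICML, 2019.

[5] Y. Lu, S. Y. Meng, C. De Sa. A general analysis of example-selection for stochastic gradient descent. ICLR, 2022.

[6] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. 67, 1936.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 1963.

[8] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.

[9] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. ALT, 2025.

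[10] S. Vansover-Hager, T. Koren, R. Livni. Rapid overfitting of multi-pass SGD in stochastic convex optimization. ICML, 2025.

[11] D. Azagra, E. Le Gruyer, C. Mudarra. Kirszbraun's theorem via an explicit formula. arXiv:1810.10288.

[12] E. Krauss. A representation of maximal monotone operators by saddle functions. Rev. Roumaine Math. Pures Appl. 30, 1985.

[13] S. Rajput, A. Gupta, D. Papailiopoulos. Closing the convergence gap of SGD without replacement. ICML, 2020.

[14] I. Safran, O. Shamir. How good is SGD with random shuffling? COLT, 2020.

[15] I. Safran, O. Shamir. Random shuffling beats SGD only after many epochs on ill-conditioned problems. NeurIPS, 2021.

[16] J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. ICML, 2023.

[17] K. Ahn, C. Yun, S. Sra. SGD with shuffling: optimal rates without component convexity and large epoch requirements. NeurIPS, 2020.

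[18] Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005.

[19] K. Emmanouilidis, R. Vidal, N. Loizou. Stochastic extragradient with random reshuffling: improved convergence for variational inequalities. arXiv:2403.07148.

[20] K. Emmanouilidis, E.-V. Vlatakis-Gkaragkounis, R. Vidal. Shuffling the data, stretching the step-size: sharper bias in constant step-size SGD. arXiv:2604.10373.

[21] J. Chae, C. Yun, D. Kim. Stochastic extragradient with flip-flop shuffling & anchoring: provable improvements. arXiv:2501.00511.

[22] H. Cho, C. Yun. SGDA with shuffling: faster convergence for nonconvex-PŁ minimax optimization. arXiv:2210.05995.

[23] O. Shamir. Without-replacement sampling for stochastic gradient methods. NeurIPS, 2016.

# Appendix

## A Useful Lemmas

In this section, $\tau$ is uniform on $\mathbb S_n$.

**Lemma A.1 (Without-replacement sums).** *Let $g_1,\dots,g_n$ be vectors with sum zero, and let $\sigma^2=\frac1n\sum_j|g_j|^2$. For every fixed $I\subseteq[n]$,*

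$$\mathbb E\Big|\sum_{i\in I}g_{\tau(i)}\Big|^2\le|I|\sigma^2,\qquad \mathbb E\max_{i\le n}\Big|\sum_{j\le i}g_{\tau(j)}\Big|^2\le16n\sigma^2.$$

*If the $g_j$ are scalars in $[-1,1]$, then $\mathbb P\big(\sum_{i\in I}g_{\tau(i)}>t\sqrt{|I|}\big)\le e^{-t^2/2}$ for $t\ge0$.*

*Proof.* For $i\ne j$, we have $\mathbb E\langle g_{\tau(i)},g_{\tau(j)}\rangle=-\sigma^2/(n-1)\le0$. This gives the first bound, as in [3, Lemma 1].

Let $G_i$ be the $i$-th partial sum and let $m=\lfloor n/2\rfloor$. The sequence $G_i/(n-i)$, $i\le m$, is a martingale. Doob's inequality gives
$$\mathbb E\max_{i\le m}|G_i|^2\le\frac{4n^2}{(n-m)^2}\,\mathbb E|G_m|^2\le8n\sigma^2.$$
Reversing $\tau$ gives the same bound for $i\ge n-m$. The last claim is Hoeffding's inequality for sampling without replacement [7]. ∎

For the lower bounds, we arrange the components in *pairs* $\{2p-1,2p\}$ with signs $s_{2p-1}=1$ and $s_{2p}=-1$. If $n$ is odd, we put $s_n=0$.

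**Lemma A.2 (Sums over pairs).** *Let $G$ be a set of $m$ pairs. Let $\phi_1,\dots,\phi_n$ be complex functions of $\tau$ that do not change when the two members of a pair in $G$ exchange positions. Put*
$$\Delta_p=\phi_{\tau^{-1}(2p-1)}-\phi_{\tau^{-1}(2p)},\qquad S=\sum_{p\in G}\Delta_p.$$
*Then $\mathbb E|S|^2=\sum_p\mathbb E|\Delta_p|^2$. If the $\phi_i$ are real, then also $\mathbb E|S|\ge(3m)^{-1/2}\sum_p\mathbb E|\Delta_p|$.*

*Proof.* Condition on $\tau$ up to these exchanges. The $\Delta_p$ then have independent uniform signs, which gives the identity. In the real case, the conditional fourth moment of $S$ is at most $3(\sum_p\Delta_p^2)^2$. By Hölder's inequality, the conditional mean of $|S|$ is at least $(\frac13\sum_p\Delta_p^2)^{1/2}$. Now apply Cauchy–Schwarz. ∎

The next lemma turns operators into minimax problems. Let $\iota(u)=(u,u)/\sqrt2$. We say that $f:\mathbb R^m\times\mathbb R^m\to\mathbb R$ *lifts* $\omega:\mathbb R^m\to\mathbb R^m$ if the gradient operator of $f$ maps $\iota(u)$ to $\iota(\omega(u))$ for every $u$. If each $f_j$ is $l$-smooth and lifts $\omega_j$, then the isometry $\iota$ maps runs of (3) on the $\omega_j$ to runs on the $f_j$.

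**Lemma A.3 (Lifting).** *(a) Every $M$-Lipschitz operator has an $M$-smooth lift.*

*(b) A linear operator $A$ is lifted by $\frac12\langle x-y,A(x+y)\rangle$. This function is $|A|$-smooth, and it is $\mu$-SC-SC if $A$ is $\mu$-strongly monotone.*

*Proof.* For (a), we follow the argument of [11, Theorem 2]. It uses the following theorem of Wells and Le Gruyer [11, Theorem 1]. Values $f$ and gradients $G$ prescribed on a subset $E$ of a Hilbert space extend to a function with $M$-Lipschitz gradient, provided that for all $a,b\in E$,

$$f(b)\le f(a)+\tfrac12\langle G(a)+G(b),b-a\rangle+\tfrac M4|a-b|^2-\tfrac1{4M}|G(a)-G(b)|^2.$$

Take $E=\iota(\mathbb R^m)$, $f=0$ and $G(\iota(u))=(\omega(u),-\omega(u))/\sqrt2$. The values of $G$ are orthogonal to $E$, so the condition says exactly that $\omega$ is $M$-Lipschitz.

For (b), the gradient operator sends $(u,u)$ to $(Au,Au)$ and $(u,-u)$ to $(A^\top u,-A^\top u)$. The Hessians in $x$ and in $y$ are $\pm(A+A^\top)/2$. ∎

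We also use Kirszbraun's theorem [11, Theorem 2]: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same Lipschitz constant.

## B A Unified Analysis of GDA and PPM without Replacement

*Proof of Theorem 1.* Translate so that $z^*=0$, and write $\sigma=\sigma_*$. The case $D=\sigma=0$ is trivial, so we exclude it. Put

$$\gamma=n\alpha\mu,\qquad h=n\alpha l=\kappa\gamma,\qquad \varsigma^2=n\alpha^2\sigma^2.$$

We use two small numerical constants $c_0\le c_1\le1/8$, choosing $c_1$ first. For both schemes, $T,N\ge\kappa+\kappa^2/n$. The choice of $\alpha$ therefore gives

$$h\le c_0,\qquad \alpha l^2/\mu=\kappa h/n\le c_0,\qquad \gamma K\le4\Lambda.$$

It suffices to prove

$$\mathbb E|z_0^{K+1}|^2\le C(e^{-\gamma K/4}+e^{-\Lambda})D^2+CN\varsigma^2. \tag{B.1}$$

Decompose $\omega_j=\nu+g_j+\xi_j$, where $g_j=\omega_j(0)$. Each $\xi_j$ is $2l$-Lipschitz with $\xi_j(0)=0$, and we have $\sum_jg_j=0$ and $\sum_j\xi_j\equiv0$.

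Within one epoch, we drop the index $k$ and set

$$b_i=-\alpha\sum_{j\le i}g_{\tau(j)},\qquad \hat b=\max_i|b_i|.$$

Then $b_n=0$ and $\hat b\le n\alpha\sigma$. Lemma A.1 gives $\|\hat b\|\le4\varsigma$.

**Step 1: The reference run.** Define $p_i=p_{i-1}-\alpha(\nu(\bar p_i)+g_{\tau(i)})$, and let $\Psi_\tau$ be the map $p_0\mapsto p_n$. One step multiplies squared distances by at most $1-2\alpha\mu+\alpha^2l^2$ for GDA, and by at most $(1+\alpha\mu)^{-2}$ for PPM. Both factors are at most $1-\alpha\mu$, so $\Psi_\tau$ is $e^{-\gamma/2}$-Lipschitz.

For the moment, let $\tau$ have an arbitrary distribution. Let $p^\circ$ be the fixed point of the contraction $\mathbb E\Psi_\tau$. Run one epoch from $p^\circ$, and put $o=\max_i\|p_i-p^\circ\|$. The fixed point equation says that

$$\sum_{i=1}^n\mathbb E\,\nu(\bar p_i)=0. \tag{B.2}$$

Hence $|\nu(p^\circ)|\le lo$, and so $\|\nu(\bar p_i)\|\le2lo$. Since $p_i-p^\circ=b_i-\alpha\sum_{j\le i}\nu(\bar p_j)$, we get $o\le\|\hat b\|+2ho$, and thus $o\le2\|\hat b\|$. Strong monotonicity and (B.2) give

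$$\mu\sum_i\mathbb E|\bar p_i|^2\le\sum_i\mathbb E\langle\nu(\bar p_i),\bar p_i\rangle=\sum_i\mathbb E\langle\nu(\bar p_i),\bar p_i-p^\circ\rangle\le2nlo^2.$$

Some $i$ therefore has $\|\bar p_i\|\le\sqrt{2\kappa}\,o$, and

$$|p^\circ|\le(1+\sqrt{2\kappa})\,o\le5\sqrt\kappa\,\|\hat b\|. \tag{B.3}$$

For SO, apply this to the point mass at the sampled permutation, and start the reference run at the resulting $p^\circ$. Every epoch then starts at $p^\circ$, and $|p^\circ|\le5\sqrt\kappa\,\hat b$.

For RR, apply it to the uniform distribution, and again start at $p^\circ$. To bound the variance of $\Psi_\tau(p_0)$ at a fixed $p_0$, compare with the deterministic run $q_i=q_{i-1}-\alpha\nu(\bar q_i)$ from $q_0=p_0$. We have
$$\max_i|p_i-q_i|\le\hat b+h\max_i|p_i-q_i|,$$
so this maximum is at most $2\hat b$. As $b_n=0$, it follows that $|p_n-q_n|\le2h\hat b$. The bias-variance decomposition now yields

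$$\mathbb E|p_0^{k+1}-p^\circ|^2\le e^{-\gamma}\,\mathbb E|p_0^k-p^\circ|^2+4h^2\|\hat b\|^2.$$

Thus $\mathbb E|p_0^k-p^\circ|^2\le8\kappa h\|\hat b\|^2$ for every $k$.

Put $Q=|p_0|+\hat b$. In every epoch of either scheme, we have shown that

$$\mathbb EQ^2\le C\kappa\varsigma^2. \tag{B.4}$$

For SO, $Q$ is the same in all epochs, and $Q^2\le Cn\kappa\varsigma^2$ holds for every permutation.

**Step 2: Epoch-level inequality.** Let $e_i=z_i-p_i$ and $R=\max_{0\le i\le n}\max\{|z_i|,|e_i|\}$. Since $|\omega_j(z)-g_j|\le l|z|$, we have

$$\max_i|z_i|\le\frac{|z_0|+\hat b}{1-h},\qquad |z_n|+\hat b\le\frac{|z_0|+\hat b}{1-h}. \tag{B.5}$$

The same bounds hold for the reference run, so $R\le4(|e_0|+Q)$.

Write $e_i=e_{i-1}-\alpha v_i$, where $v_i=\nu(\bar z_i)-\nu(\bar p_i)+\xi_{\tau(i)}(\bar z_i)$ satisfies $|v_i|\le3lR$. For $a\le a'$, we then have

$$|e_{a'}-e_a|\le3(a'-a)\alpha lR,\qquad |z_{a'}-z_a|\le(a'-a)\alpha lR+|b_{a'}-b_a|. \tag{B.6}$$

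Both methods satisfy $|e_i|^2\le|e_{i-1}|^2-2\alpha\langle v_i,\bar e_i\rangle+\alpha^2|v_i|^2$. Sum this over $i$, using strong monotonicity and $|\bar e_i|^2\ge\frac12|e_0|^2-9h^2R^2$. The result is

$$|e_n|^2\le(1-\gamma)|e_0|^2-2\alpha\sum_i\langle\xi_{\tau(i)}(\bar z_i),\bar e_i\rangle+18\gamma h^2R^2+9n\alpha^2l^2R^2.$$

Define the correlation term

$$X=\sum_{i=1}^n\langle\xi_{\tau(i)}(z_{i-1}),e_{i-1}\rangle.$$

For GDA, this is the sum in the previous display. For PPM, the $i$-th terms of the two sums differ by at most $2\alpha lR(4lR+|g_{\tau(i)}|)$. Since $n\alpha^2l^2\le c_1\gamma$ and $\sum_j|g_j|\le n\sigma$, we obtain

$$|e_n|^2\le(1-\gamma)|e_0|^2-2\alpha X+C\gamma\,(c_1R^2+\kappa\alpha\sigma R). \tag{B.7}$$

We absorb such error terms with Young's inequality. Given a numerical constant $C$, all sufficiently small $c_1$ satisfy

$$C(c_1R^2+AR)\le\tfrac12|e_0|^2+C'(Q^2+A^2)\qquad\text{for all }A\ge0. \tag{B.8}$$

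The same holds with $\|R\|,\|Q\|$ in place of $R,Q$. We apply (B.8) only to constants $C$ that do not depend on $c_0$ or $c_1$, and we fix $c_1$ accordingly.

**Step 3A: Bounding $X$ for RR.** Condition on the earlier epochs. Let $\tau'$ be $\tau$ with positions $i$ and $j$ exchanged, and mark the quantities of the run under $\tau'$ with a prime. Since $\tau'$ is uniform,

$$\mathbb E\langle\xi_{\tau(i)}(z_{i-1}),e_{i-1}\rangle=\mathbb E\langle\xi_{\tau(j)}(z'_{i-1}),e'_{i-1}\rangle.$$

If we remove the primes on the right, the average over $j\in[n]$ vanishes, because $\sum_j\xi_j\equiv0$. It remains to bound the cost of removing them.

For $j\ge i$, the cost is zero. For $j<i$, the first $i-1$ steps of the two runs use the same components except at step $j$. Hence $\Delta=\max_{m<i}|z'_m-z_m|$ satisfies

$$\Delta\le h\Delta+\alpha(2lR+|g_{\tau(i)}|+|g_{\tau(j)}|).$$

The same bound holds for the reference run. The cost is therefore at most $C\alpha l(R+R')(lR+|g_{\tau(i)}|+|g_{\tau(j)}|)$. As $R'$ has the law of $R$, Cauchy–Schwarz gives

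$$\alpha|\mathbb EX|\le Cn\alpha^2l\,(l\|R\|^2+\sigma\|R\|)\le C\gamma\,(c_1\|R\|^2+\kappa\alpha\sigma\|R\|). \tag{B.9}$$

**Step 3B: Bounding $X$ for SO.** Suppose first that $\rho=1$, so that $\kappa h\le c_0$. Subtract $\sum_i\langle\xi_{\tau(i)}(z_0),e_0\rangle=0$ from $X$ and use (B.6). This gives

$$\alpha|X|\le2hR(4hR+\hat b)\le C\gamma\,(c_1R^2+\kappa\hat bR). \tag{B.10}$$

For the rest of this step, suppose that $\rho=d\Lambda^3/n<1$.

*A deterministic net.* By (B.5), every iterate of the run has norm at most $(D+n\alpha\sigma)e^{2hK}\le(D+n\alpha\sigma)e^{8\kappa\Lambda}$, whatever the permutation. Put

$$r_0=e^{-\Lambda/2}(D+n\alpha\sigma),\qquad \eta=\frac{c_1}{\kappa\Lambda}.$$

For each $0\le j\le\lceil13\kappa\Lambda\rceil$, take an $\eta2^jr_0$-net of the ball of radius $2^jr_0$ with at most $(3/\eta)^d$ points. Let $\mathcal N$ be the union of these nets and $\{0\}$. Then $\log|\mathcal N|\le Cd\Lambda$. Every iterate of the current epoch lies within $\delta=2\eta(R+r_0)$ of $\mathcal N$.

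*Dyadic intervals.* Starting from $[n]$, recursively split each interval $I$ with $|I|\ge2$ into a left part $I^-$ of size $\lceil|I|/2\rceil$ and a right part $I^+$. Let $\mathcal T$ be the family of the $n-1$ intervals that are split. There are at most $\lceil\log_2n\rceil\le2\Lambda$ levels, and each part has at most $2/3$ of the size of its parent. Therefore

$$\sum_{I\in\mathcal T}|I|\le2n\Lambda,\qquad \sum_{I\in\mathcal T}|I|^{3/2}\le Cn^{3/2}.$$

Define

$$\Xi_I=\sum_{i\in I^+}\xi_{\tau(i)},\qquad G_I=\sum_{i\in I^-}g_{\tau(i)},\qquad W=\frac1n\sum_{I\in\mathcal T}\sqrt{|I|}\,|G_I|.$$

Lemma A.1 gives $\|W\|\le2\Lambda\sigma$. Cauchy–Schwarz gives $W\le2\sqrt n\Lambda\sigma$ for every permutation.

*Uniform concentration.* Let $U$ be the least number such that

$$|\Xi_I(u)-\Xi_I(u')|\le Ul\sqrt{|I|}\,|u-u'|\qquad\text{for all }I\in\mathcal T\text{ and }u,u'\in\mathcal N.$$

Apply the last part of Lemma A.1 in each direction of a $\frac12$-net of the unit sphere with at most $5^d$ points. A union bound gives $\mathbb P(U>4t)\le n|\mathcal N|^25^de^{-t^2/2}$. Hence, for a numerical constant $C_U$ that does not depend on $c_0$, the variable $V=U/(C_U\sqrt{d\Lambda})$ satisfies

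$$\mathbb P(V>t)\le e^{-10\Lambda t^2}\qquad(t\ge1). \tag{B.11}$$

The map $\Xi_I$ is $2l|I|$-Lipschitz everywhere. On $\mathcal N$, its Lipschitz constant is at most $\min\{Ul\sqrt{|I|},\,2l|I|\}$. Let each of $z,z'$ be an iterate of the epoch or the origin. Rounding them to $\mathcal N$ gives

$$|\Xi_I(z)-\Xi_I(z')|\le Ul\sqrt{|I|}\,|z-z'|+8l|I|\delta. \tag{B.12}$$

*Telescoping.* Along the path from $[n]$ to a singleton $\{i\}$, the left endpoint changes exactly when we pass from an interval $I$ to $I^+$. Write $I^-=\{a+1,\dots,a'\}$, with $a,a'$ depending on $I$. Using $\sum_j\xi_j(z_0)=0$, we get

$$X=\sum_{I\in\mathcal T}\big[\langle\Xi_I(z_{a'}),e_{a'}\rangle-\langle\Xi_I(z_a),e_a\rangle\big].$$

The term indexed by $I$ equals $\langle\Xi_I(z_{a'})-\Xi_I(z_a),e_{a'}\rangle+\langle\Xi_I(z_a),e_{a'}-e_a\rangle$. By (B.6), (B.12) and $3h\le1$, its absolute value is at most

$$4U\alpha l^2|I|^{3/2}R^2+U\alpha l\sqrt{|I|}\,|G_I|R+16l|I|\delta R.$$

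Summing over $I$ yields

$$\alpha|X|\le C\gamma\Big[\frac{\kappa hU}{\sqrt n}R^2+\kappa\alpha UWR+c_1(R+r_0)R\Big]. \tag{B.13}$$

Our step-size ensures that $\kappa hU/\sqrt n\le C_UV\kappa^2\gamma\sqrt\rho\le c_0C_UV$.

**Step 4: Convergence analysis.** For RR, combine (B.7), (B.8), (B.9) and (B.4). For SO with $\rho=1$, use (B.10) in place of (B.9). In both cases,

$$\mathbb E|e_0^{k+1}|^2\le(1-\gamma/2)\,\mathbb E|e_0^k|^2+C\gamma N\varsigma^2.$$

Unrolling this recursion and using (B.4) proves (B.1).

For SO with $\rho<1$, put

$$Y^2=Q^2+r_0^2+\kappa^2\alpha^2(\sigma^2+U^2W^2).$$

Both $Y$ and $V$ are the same in every epoch. If $c_0$ is small enough, then (B.7), (B.8) and (B.13) give, for every permutation,

$$|e_0^{k+1}|^2\le\Big(1-\frac\gamma2+\frac{\gamma V}4\Big)|e_0^k|^2+C\gamma(1+V)Y^2.$$

If $V\le1$, this is a contraction. If $V>1$, the quantity $|e_0^k|^2+8CY^2$ grows by a factor of at most $1+\gamma V/4$ per epoch. Since $\gamma K\le4\Lambda$, we conclude that

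$$|z_0^{K+1}|^2\le\begin{cases}C(e^{-\gamma K/4}D^2+Y^2)&\text{if }V\le1,\\ Ce^{\Lambda V}(D^2+Y^2)&\text{if }V>1.\end{cases}$$

Let $E=e^{-\Lambda}D^2+N\varsigma^2$. We have $r_0^2\le2E$ because $e^{-\Lambda}\le1/n$. We also have $\kappa^2\alpha^2\sigma^2d\Lambda^3=\kappa^2\rho\varsigma^2$. The moment bounds on $Q$ and $W$ therefore give $\mathbb E[Y^2\mathbf 1_{V\le1}]\le CE$. On the event $V>1$, the deterministic bounds on $Q$ and $W$ give $Y^2\le CnV^2E$. Finally, (B.11) and $n\le e^\Lambda$ imply

$$\mathbb E\big[nV^2e^{\Lambda V}\mathbf 1_{V>1}\big]\le\sum_{t=1}^\infty(t+1)^2e^{\Lambda(t+2)-10\Lambda t^2}\le Ce^{-\Lambda}.$$

Adding the contributions of the two events proves (B.1). ∎

## C Lower Bounds for GDA-SO and PPM-SO

We keep $\gamma=n\alpha\mu$ and put $\ell=l/10$. The other symbols introduced in Appendix B are now free. We number the steps consecutively by $t=1,\dots,nK$, and write $j_t$ for the component used at step $t$. Throughout, $n,d,\kappa$ exceed a large numerical constant and $D>0$. We identify $\mathbb C$ with $\mathbb R^2$.

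### C.1 Admissible Instances and Step-Sizes

Call a family of operators *admissible* if it acts in dimension at most $d/2$ and has the form

$$\omega_j(u)=A_ju-\varphi_j(u)-s_j\,\eta_{\lceil j/2\rceil}(u),$$

where:

- the $A_j$ are linear, $|A_j|\le4\ell$, and their mean is $2\mu$-strongly monotone;
- the $\varphi_j$ are $\mu$-Lipschitz, with $\varphi_j(0)=0$;
- the $\eta_p$ are $2\ell$-Lipschitz, with $|\eta_p(0)|\le\sigma$.

Lift the three terms separately by Lemma A.3, using one lift of $\eta_p$ for both members of a pair. The lifted components are $l$-smooth. The lifts of the $\eta_p$ cancel in the mean, so the mean is $\mu$-SC-SC. Moreover, $z^*=0$ and $\sigma_*\le\sigma$. Any unused coordinate $x'$ receives the term $\frac\mu2x'^2$ and starts at zero. Thus the error of an admissible family, started within distance $D$ of the origin, is a lower bound on $\mathcal E_\alpha(K)$.

**Lemma C.1 (Extreme step-sizes).** *We have $\mathcal E_\alpha(K)\ge cD^2$ unless*

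$$\gamma K\ge1\qquad\text{and}\qquad\alpha\ell^2\le\mu. \tag{C.1}$$

*Proof.* Start at distance $D$ from the origin. If $\gamma K<1$, take $\omega_j(u)=2\mu u$. The final distance is at least $(1-2\alpha\mu)^{nK}D\ge cD$.

Now let $\alpha\ell^2>\mu$. For GDA, take $\omega_j(u)=(2\mu+3\mathrm i\ell)u$ on $\mathbb C$. Each step multiplies $|u|^2$ by at least $1-4\alpha\mu+9\alpha^2\ell^2\ge1$. For PPM, take $\omega_j(u)=(3\mu s_j^2+3\ell s_j)u$ on $\mathbb R$. Each pair divides $u$ by $(1+3\alpha\mu)^2-9\alpha^2\ell^2$, which lies in $(0,1]$. ∎

From now on, assume (C.1). In particular, $\alpha\ell\le10/\kappa$ is small. A coordinate with operator $3\mu y-\varphi$ evolves as $y_t=\lambda y_{t-1}+\alpha'\varphi_t$, where $\varphi_t$ is the value of the forcing $\varphi$ at step $t$ and

$$(\lambda,\alpha')=(1-3\alpha\mu,\ \alpha)\ \text{ for GDA},\qquad(\lambda,\alpha')=\frac{(1,\ \alpha)}{1+3\alpha\mu}\ \text{ for PPM}.$$

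In both cases, $e^{-4\alpha\mu}\le\lambda\le1-\alpha\mu$ and $\alpha/2\le\alpha'\le\alpha$.

For $0\le\vartheta\le\alpha\ell$, define $\beta_\vartheta\in\mathbb C$ by

$$1-\alpha\beta_\vartheta=\lambda e^{\mathrm i\vartheta}\ \text{ for GDA},\qquad(1+\alpha\beta_\vartheta)^{-1}=\lambda e^{\mathrm i\vartheta}\ \text{ for PPM}.$$

A step on the operator $\beta_\vartheta u$ thus damps by $\lambda$ and rotates by $\vartheta$. We have $|\beta_\vartheta|\le3\mu+\vartheta/\alpha\le2\ell$ and $\operatorname{Re}\beta_\vartheta\ge3\mu-\vartheta^2/\alpha\ge2\mu$.

### C.2 Two Planar Instances

**Lemma C.2.** *If $n\alpha\ell\ge2\pi$, then $\mathcal E_\alpha(K)\ge c\sigma^2/(\mu^2n)$. Otherwise, $\mathcal E_\alpha(K)\ge c\kappa n\alpha^2\sigma^2$.*

*Proof.* Both instances start at the origin. Let $m=\lfloor n/2\rfloor$.

**Case 1: $n\alpha\ell\ge2\pi$.** Take $\vartheta=2\pi/n$ and $\omega_j(u)=\beta_\vartheta u-\sigma s_j$, so that the iterate makes one full turn per epoch. With $\psi=\lambda e^{\mathrm i\vartheta}$, we have $\psi^n=\lambda^n$ and

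$$|u_{nK}|=\alpha'\sigma\Big(\sum_{k=0}^{K-1}\lambda^{nk}\Big)\Big|\sum_{i=1}^n\psi^{n-i}s_{\tau(i)}\Big|.$$

The first sum is at least $c(1+1/\gamma)$, because $\gamma K\ge1$. Let $\psi_{\rm av}$ be the mean of $\psi^0,\dots,\psi^{n-1}$. By Lemma A.2, the second sum has second moment

$$\frac{2m}{n-1}\sum_{k=0}^{n-1}|\psi^k-\psi_{\rm av}|^2\ge\frac12\sum_{k=0}^{m-1}|\psi^k-\psi^{k+m}|^2\ge\frac12\sum_{k=0}^{m-1}\lambda^{2k}\ge\frac{cn}{1+\gamma}.$$

The middle inequality uses $\operatorname{Re}\psi^m\le0$. Hence $\mathbb E|u_{nK}|^2\ge cn\alpha^2\sigma^2/\gamma^2=c\sigma^2/(\mu^2n)$.

**Case 2: $n\alpha\ell<2\pi$.** As in [13], we use a kink to convert fluctuations into a drift. On $\mathbb R^2$, take

$$\omega_j(u,v)=\big(2\ell u-\sigma s_j,\ \ 2\mu v-\sqrt{\ell\mu}\,|u|\big).$$

We lift this family directly. By Lemma A.3, the operator $(2u,\,2v-|u|)$ has a $3$-smooth, $1$-SC-SC lift $F_0$. With $P=\operatorname{diag}(\sqrt\ell,\sqrt\mu)$, the function $F_0(Px,Py)$ is a $3\ell$-smooth, $\mu$-SC-SC lift of the mean of the $\omega_j$. The constant terms lift to linear functions with sum zero.

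The first coordinate obeys $u_t=\lambda_1u_{t-1}+\alpha_1\sigma s_{j_t}$, where $\alpha_1\ge\alpha/2$ and $c\le\lambda_1^n\le1$. Within any epoch, for positions $1\le i<m$,

$$|u_i|+|u_{i+m}|\ge\alpha_1\sigma\Big|\sum_{k=1}^m\lambda_1^{m-k}s_{\tau(i+k)}\Big|.$$

Each pair has exactly one member in this window with probability at least $1/2$. By Lemma A.2, the right side has mean at least $c\alpha\sigma\sqrt n$. Hence $\sum_t\mathbb E|\bar u_t|\ge cn^{3/2}\alpha\sigma$, where the sum runs over any one epoch.

The final value $v_{nK}$ is a combination of the $|\bar u_t|$ with positive weights. Here $1/K\le\gamma\le1$, and the weights in the last $\lfloor1/\gamma\rfloor$ epochs are at least $c\alpha\sqrt{\ell\mu}$. Therefore

$$\mathbb Ev_{nK}\ge c\alpha\sqrt{\ell\mu}\;\gamma^{-1}n^{3/2}\alpha\sigma\ge c'\sqrt{\kappa n}\,\alpha\sigma.$$

Jensen's inequality completes the proof. ∎

### C.3 Instances that Record the Permutation

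**Lemma C.3.** *There are numerical constants $C_2\ge C_1\ge1$ such that the following hold whenever $K\ge2$ and $\kappa\sqrt{\rho_0}\ge C_2L$.*

*(a) If $\gamma\kappa^2\sqrt{\rho_0}\ge C_1L$, then $\mathcal E_\alpha(K)\ge cD^2$, even for $\sigma=0$.*

*(b) Otherwise, $\mathcal E_\alpha(K)\ge c\min\{D^2,\ \kappa^2\rho_0\,n\alpha^2\sigma^2\}$.*

*Proof.* We choose $C_1$ sufficiently large, and then $C_2/C_1$ sufficiently large. No other constant in the proof depends on them. Steps 1–3 are common to both parts.

**Step 1: Statistics of the permutation.** Let $q=\lfloor\min\{d,n\}/60\rfloor$ and $n_1=\lfloor n/4\rfloor$. Call the first $n_1$ pairs *noise pairs*. Put $s_j^\circ=s_j$ on these pairs and $s_j^\circ=0$ elsewhere. The integer sequence $B_t=\sum_{t'\le t}s^\circ_{j_{t'}}$ has period $n$.

From the other pairs, choose $q$ disjoint *groups* of $m=\lfloor n_1/q\rfloor$ pairs each. Define a signal $\phi$ and its scale $\Phi$ by

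$$\phi_i=\min\{i,n-i\},\quad\Phi=n\quad\text{in (a)};\qquad\phi_i=\bar B_i,\quad\Phi=\sqrt n\quad\text{in (b)}.$$

For $g\in[q]$, let $S_g$ be the sum of Lemma A.2 over group $g$. Let $b_g\in\{\pm1\}$ be its sign, with $b_g=1$ if $S_g=0$, and put $Z=\sum_g|S_g|$.

Every pair in a group satisfies $\mathbb E|\Delta_p|\ge c\Phi$ and $\|\Delta_p\|\le\Phi$. In (a), this holds because the pair occupies two uniformly random distinct positions. In (b), $\Delta_p$ is, up to sign, the sum of the $s_j^\circ$ located between the two members of the pair. A given noise pair has exactly one member there with probability $1/3$. Both bounds then follow from Lemma A.2, applied to the noise pairs and the indicator of that interval.

Applying Lemma A.2 to each group gives $\mathbb EZ\ge cq\sqrt m\,\Phi$ and $\|Z\|\le q\sqrt m\,\Phi$. Since $q\sqrt m\ge cn\sqrt{\rho_0}$, the Paley–Zygmund inequality shows that $Z\ge cn\sqrt{\rho_0}\,\Phi$ with constant probability. By Lemma A.1 and Markov's inequality, there is then a numerical constant $A\ge1$ such that the event

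$$Z\ge cn\sqrt{\rho_0}\,\Phi\qquad\text{and}\qquad\max_t|B_t|\le A\sqrt n \tag{C.2}$$

has probability at least a positive numerical constant.

**Step 2: Recording the statistics.** We build coordinates $y$ whose evaluation point at step $n+1$ reveals $(S_g)_{g\le q}$. The operators are defined once for all permutations, so they do not depend on the sampled one.

A *labelling* assigns a label to each $(t,\tau)$. For $t\le n+1$, the label includes $t$. All later steps, and also the origin, carry the single label $\infty$. We say that the coordinates *separate* the labelling with margin $\delta$ if, among the evaluation points and the origin, any two with different labels are at distance at least $\delta$.

In that case, any function of the label with norm at most $\mu\delta/8$ is a $(\mu/4)$-Lipschitz function of the point. Kirszbraun's theorem extends it to the whole space. All functions used below vanish on the label $\infty$, and hence at the origin.

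Begin with one coordinate that has operator $3\mu y$ and initial value $D$. Its value after $t$ steps is $\lambda^tD$, so it separates the label $t$ with margin $D\lambda^{n+1}(1-\lambda)$. Every other coordinate will start at zero.

Suppose that labels $I_t$ are separated with margin $\delta$. Let $h_1,\dots,h_n$ be functions of the label whose values are integer vectors of norm at most $n$, and which vanish unless $t\le n$. Append a block $y'$ on which component $j$ acts as

$$3\mu y'-\frac{\mu\delta}{8n}\lambda^th_j(I_t).$$

The second term is realized as a $(\mu/4)$-Lipschitz function of the earlier coordinates. By induction on $t$,

$$y'_t=\frac{\alpha'\mu\delta}{8n}\lambda^t\,\Sigma_t,\qquad\Sigma_t=\sum_{t'\le t}h_{j_{t'}}(I_{t'}).$$

Since $\Sigma_t$ is an integer vector, the enlarged system separates the labels $(I_t,\bar\Sigma_t)$, $t\le n+1$, with margin $\alpha'\mu\delta\lambda^{n+1}/(8n)$.

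We apply this construction twice.

1. Take $h_j=s_j^\circ$ for $t\le n$. The label now determines $\bar B_t$, and therefore $\phi_t$.
2. For $t\le n$ and $j$ in group $g$, take $h_j$ to be $s_j\phi_t$ times the $g$-th basis vector of $\mathbb R^q$. For $j$ in no group, take $h_j=0$.

The label at step $n+1$ now determines $(S_g)_{g\le q}$, and hence $b=(b_g)_{g\le q}$. We have used $q+2$ coordinates. Since $\alpha\mu\ge1/(nK)$, the final margin satisfies $\delta\ge De^{-C(\gamma+L)}$.

**Step 3: Storing and reading the signs.** Choose unit vectors $v_b\in\mathbb R^{12q}$, indexed by $b\in\{\pm1\}^q$, with $|\langle v_b,v_{b'}\rangle|\le1/2$ for $b\ne b'$. Normalized random sign vectors fail to have this property with probability at most $4^qe^{-12q/8}<1$, so such vectors exist. For $\zeta,\zeta'\in\mathbb C$ and $b\ne b'$,

$$|\zeta v_b-\zeta'v_{b'}|^2\ge|\zeta|^2+|\zeta'|^2-|\zeta||\zeta'|\ge\tfrac14(|\zeta|+|\zeta'|)^2.$$

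Let $\Gamma:\mathbb R\times\mathbb C\to\mathbb C$ be $2$-Lipschitz with $|\Gamma(w,\zeta)|\le|\zeta|$. By the last inequality, the formula

$$E_g(w,\zeta v_b)=b_g\,\Gamma(w,\zeta)\,v_b$$

defines a $2$-Lipschitz map on $\mathbb R\times\bigcup_b\mathbb Cv_b$. Extend it to $\mathbb R\times\mathbb C^{12q}$ by Kirszbraun's theorem.

Append coordinates $w\in\mathbb R$ and $u\in\mathbb C^{12q}$, on which component $j$ acts as

$$\big(3\mu w-\sigma's_j^\circ,\ \ \beta_\vartheta u-\varphi(y)-\ell s_jE_g(w,u)\big).$$

Here $g$ is the group containing $j$, and the last term is omitted if there is none. The forcing $\varphi$ is the function of the label that equals $\frac{\mu\delta}8e^{\mathrm i\varpi}v_b$ at step $n+1$ and vanishes otherwise. The map $\Gamma$, the angles $\vartheta,\varpi$ and the noise level $\sigma'\le\sigma$ are chosen below.

The total real dimension is $25q+3\le d/2$, and the three forcings that depend on labels are jointly $\mu$-Lipschitz. The family is therefore admissible.

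Fix a permutation satisfying (C.2), and let $b$ be its sign vector. Put $\chi_t=s_{j_t}b_g$ if $j_t$ is in group $g$, and $\chi_t=0$ if it is in no group. This sequence has period $n$, and

$$\sum_{i=1}^n\chi_i=0,\qquad\sum_{i=1}^n\chi_i\phi_i=Z. \tag{C.3}$$

For both choices of $\Gamma$ below, substitution into (3) shows that $u_t=0$ for $t\le n$ and $u_t=\zeta_tv_b$ afterwards. For PPM, this uses uniqueness of the implicit step. Writing $r_t=|\zeta_t|$, we also have

$$r_{n+1}\ge\alpha\mu\delta/16\ge De^{-C(\gamma+L)}. \tag{C.4}$$

**Step 4: Proof of (a).** Take $\sigma'=0$, $J=\lceil2\pi/(n\alpha\ell)\rceil$ and $\vartheta=2\pi/(nJ)\le\alpha\ell$. Set

$$\Gamma(w,\zeta)=\frac{e^{\pm\mathrm i\vartheta}}J\operatorname{dist}\Big(\frac{J\arg\zeta}{2\pi},\mathbb Z\Big)\,\zeta,$$

with the plus sign for GDA and the minus sign for PPM. This is well defined because $J$ is an integer. The coefficient of $\zeta$ has modulus at most $1/2$ and is $\frac1{2\pi}$-Lipschitz in $\arg\zeta$, so $\Gamma$ is $1$-Lipschitz.

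Take $\varpi=(n+2)\vartheta$ for GDA and $\varpi=n\vartheta$ for PPM. By induction, $\arg\bar\zeta_t=t\vartheta$ for $t\ge n+2$. For these $t$, the ratio $r_t/r_{t-1}$ is $1+x_t$ for GDA and $(1-x_t)^{-1}$ for PPM, where

$$x_t=\frac{\alpha\ell}J\chi_t\operatorname{dist}(t/n,\mathbb Z)-3\alpha\mu.$$

We have $|x_t|\le2\alpha\ell$, so (C.1) gives $\log(r_t/r_{t-1})\ge x_t-x_t^2\ge x_t-4\alpha\mu$. By (C.3), this lower bound sums over a full period to $\alpha\ell Z/(nJ)-7\gamma$. Using (C.2) and $1/J\ge c\min\{1,\gamma\kappa\}$, we find

$$\frac{\alpha\ell Z}{nJ}-7\gamma\ge c\gamma\min\{\kappa\sqrt{\rho_0},\ \gamma\kappa^2\sqrt{\rho_0}\}-7\gamma\ge c'C_1\gamma L.$$

The steps $n+2,\dots,nK$ form $K-1$ periods with one step missing. Also, $(K-1)\gamma\ge\max\{\gamma,1/2\}\ge(1+\gamma)/3$. Together with (C.4), this gives

$$\log(r_{nK}/D)\ge\tfrac13c'C_1(1+\gamma)L-C(\gamma+L)-1\ge0$$

for large $C_1$. Thus $r_{nK}\ge D$ on the event (C.2), which proves (a).

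**Step 5: Proof of (b).** We may assume $\sigma>0$. The hypotheses imply $\gamma\kappa\le C_1/C_2$ and $\gamma\le(C_1/C_2^2)\sqrt{\rho_0}$. In particular, $n\alpha\ell\le1/8$ and $K\ge1/\gamma\ge3$. Take $\vartheta=\varpi=0$ and

$$\sigma'=\min\Big\{\sigma,\frac D{\alpha\sqrt n}\Big\},\qquad a=2A\alpha'\sigma'\sqrt n,\qquad\Gamma(w,\zeta)=\frac{\Pi(w)\,\Pi(\zeta)}a,$$

where $\Pi$ is the projection onto the centered disc of radius $a$. Then $\Gamma$ is $2$-Lipschitz and $|\Gamma(w,\zeta)|\le|\zeta|$.

We first show that $w$ tracks $B$. The difference $o_t=w_t-\alpha'\sigma'B_t$ obeys

$$o_t=\lambda o_{t-1}-(1-\lambda)\alpha'\sigma'B_{t-1},\qquad o_0=0.$$

By (C.2), it follows that $|o_t|\le a/2$, $|w_t|\le a$ and $|o_t-o_{t-1}|\le3\alpha\mu a$.

Put $\theta_t=\chi_t\bar w_t/a\in[-1,1]$. The sequence $\bar o_t$ varies by at most $3\gamma a$ within an epoch. By (C.2) and (C.3), the sum over any epoch therefore satisfies

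$$\sum_t\theta_t\ge\frac{\alpha'\sigma'Z}a-3\gamma n\ge cn\sqrt{\rho_0}=:\frac{n\mu}\ell M,$$

provided that $C_2/C_1$ is large. The number $M$ is a constant multiple of $\kappa\sqrt{\rho_0}$, so $M\ge cC_2L$. Also $\mu M\le\ell$, because $|\theta_t|\le1$.

For $t\ge n+2$, the number $\zeta_t=r_t$ is positive and

$$r_t=r_{t-1}-3\alpha\mu\,\bar r_t+\alpha\ell\,\theta_t\min\{\bar r_t,a\}.$$

Hence $|\log(r_t/r_{t-1})|\le4\alpha\ell$, and $r$ changes by a factor of at most $2$ over any $n$ such steps.

We measure progress with the potential $H(r)=\int_a^r\mathrm dr'/\min\{r',a\}$. It equals $\log(r/a)$ for $r\le a$ and $r/a-1$ for $r\ge a$. By (C.4) and $a\le2AD$, we have $H(r_{2n})\ge-CL$.

Consider an epoch $k\ge3$ that starts with $r\le Ma/24$. Throughout this epoch, $\bar r_t\le Ma/12$. Therefore

$$d_t:=\frac{r_t-r_{t-1}}{\min\{\bar r_t,a\}}=\alpha\ell\theta_t-3\alpha\mu\max\{1,\bar r_t/a\}$$

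satisfies $d_t\ge\alpha\ell\theta_t-\alpha\mu M/4$ and $|d_t|\le2\alpha\ell$. By the mean value theorem, $H(r_t)-H(r_{t-1})$ equals $d_t$ times a number within $5\alpha\ell$ of $1$. It is thus at least $d_t-10\alpha\mu$, by (C.1). Over the epoch, $H$ increases by at least

$$\gamma(M-M/4-10)\ge\gamma M/2.$$

There are now two possibilities.

- Some epoch $k\ge3$ starts above $Ma/24$. An epoch starting above this level ends above $Ma/48$, and any other epoch increases $r$. Hence $r_{nK}\ge Ma/48$.
- No epoch $k\ge3$ starts above $Ma/24$. Since $(K-2)\gamma\ge1/3$, we get $H(r_{nK})\ge M/6-CL\ge M/12$. Hence $r_{nK}\ge Ma/12$.

In both cases, $r_{nK}^2\ge c\kappa^2\rho_0\min\{n\alpha^2\sigma^2,D^2\}$ on the event (C.2). As $\kappa^2\rho_0\ge1$, this proves (b). ∎

### C.4 Proof of Theorem 2

Fix $\alpha$. By Lemma C.1, we may assume (C.1). Then $\gamma\ge1/K$ and $n\alpha^2\ge1/(\mu^2nK^2)$.

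**Part (i).** Suppose first that $K\ge2$ and $\kappa\sqrt{\rho_0}\ge C_2L$. Then $T_0\le2\kappa^2\sqrt{\rho_0}$, so $K\le cT_0/L$ implies $\gamma\kappa^2\sqrt{\rho_0}\ge L/(2c)$. For small $c$, Lemma C.3(a) applies and gives $\mathcal E_\alpha(K)\ge c'D^2$.

Otherwise, either $K=1$ or $K\le2cC_2\kappa$. For small $c$ and large $\kappa$, this gives $n\alpha\ell\ge\kappa/(10K)\ge2\pi$. The first bound of Lemma C.2 then applies.

**Part (ii).** Since $N_0\le T_0^2$, we have $N_0/(L^2K^2)\le c^{-2}$. If $n\alpha\ell\ge2\pi$, the first bound of Lemma C.2 therefore suffices.

Otherwise $K\ge2$, and the second bound of Lemma C.2 gives

$$\mathcal E_\alpha(K)\ge\frac{c'\kappa\sigma^2}{\mu^2nK^2}.$$

If $\kappa\sqrt{\rho_0}<C_2L$, this suffices, because $N_0/L^2\le2C_2^2\kappa$. If $\kappa\sqrt{\rho_0}\ge C_2L$, either part of Lemma C.3 also gives

$$\mathcal E_\alpha(K)\ge c'\min\Big\{D^2,\frac{\kappa^2\rho_0\sigma^2}{\mu^2nK^2}\Big\}.$$

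The larger of the last two bounds proves the claim. ∎

## D Literature Review

For strongly convex minimization, Nagaraj, Jain and Netrapalli [4] obtained the $1/(nK^2)$ rate for RR by a coupling argument. Mishchenko, Khaled and Richtárik [3] obtained $T=N=\kappa$ for RR and SO with convex components, and Ahn, Yun and Sra [17] treated nonconvex components. Liu [18] recently extended the analysis of RR with convex components to step-sizes of order $1/l$. These results use the gradient structure of minimization, which general monotone operators lack.

Lower bounds for minimization were developed by Safran and Shamir [14, 15], Rajput, Gupta and Papailiopoulos [13], and Cha, Lee and Yun [16]. We follow these works in using different instances for different ranges of the step-size. Their constructions have a fixed small dimension and do not show a dependence on $d/n$.

For minimax problems, the closest work is [1]. Emmanouilidis, Vidal and Loizou [19] analyze extragradient with RR and also require about $\kappa^2$ epochs. Emmanouilidis, Vlatakis-Gkaragkounis and Vidal [20] weaken strong monotonicity and study extrapolation, and their mean squared error bound for RR retains the noise factor $\kappa^2$. Chae, Yun and Kim [21] obtain a faster decay in $K$ with a different algorithm and Lipschitz Hessians. Cho and Yun [22] study Polyak–Łojasiewicz objectives.

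Several of our tools have earlier sources. The reference run develops the idea, from [3], of comparing the iterates with points that move with the permutation. Uniform convergence was applied to without-replacement sampling by Shamir [23], and a dimension-dependent net argument for SO appears in Lu, Meng and De Sa [5]. The dyadic telescoping is a discrete form of the estimate behind Young's integral [6].

In the lower bound, the use of many nearly orthogonal directions follows Feldman [8]. Writing information about the data into the iterate is a device from generalization lower bounds for nonsmooth convex problems [9, 10]. The representation of monotone operators by saddle functions on the diagonal goes back to Krauss [12], and the smooth extension in Lemma A.3(a) is taken from [11].
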